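\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cNc}{\hat{\mathcal{N}}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hn}[1]{\Vert #1\Vert_{\mathrm{h}}}
\begin{document}

\title{Energy-constrained private and quantum capacities beyond the Gibbs condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper proves that the energy-constrained quantum and private capacities
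equal the regularized coherent information and the regularized private
information, respectively, for every channel on separable Hilbert spaces and
every energy observable that is bounded from below. For degradable channels,
both are given by one single-letter formula. This removes the Gibbs and finite
output-entropy conditions from the coding theorems of Wilde and Qi and supplies
the achievability of private information that they left open. We then determine
the capacities at fixed error. With ground energy zero, mean energy $P$, and
error $\eps\in(0,1)$, the optimal quantum rate is the quantum capacity at energy
$P/(1-\eps)$. The optimal private rate at error $\eps$ and leakage
$\delta\neq1-\eps$ is an explicit combination of the private and classical
capacities. These formulas need a hypothesis. We verify it for every channel if
the observable satisfies the Gibbs condition, for arbitrary observables that
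control a Gibbs observable of the output or of the environment, and for all
finite-mode bosonic Gaussian channels with a positive semi-definite quadratic
observable, including zero. For a given observable, the formulas hold for all
channels if and only if the Gibbs condition does. We also obtain exponential
strong converses for the unconstrained quantum and private capacities of all
finite-mode bosonic Gaussian channels.
\end{abstract}
\maketitle

\section{Introduction}

In finite dimensions, the quantum capacity of a channel is its regularized
coherent information \cite{L97,S02,D05}, and the private capacity is its
regularized private information \cite{D05,CWY04}. Optical channels are infinite
dimensional, and their transmitters have limited energy. Wilde and Qi
\cite{WQ18} built a general theory for this setting, in which the mean of an
observable $G$ is at most $P$ per channel use. They assumed the Gibbs condition
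and the finite output-entropy condition,
\begin{equation}
\Tr\{e^{-\beta G}\}<\infty\ \text{ for all }\beta>0,\qquad
\sup_{\Tr\{G\rho\}\le P}H(\cN(\rho))<\infty. \label{eq:WQ}
\end{equation}
Under both conditions, they proved the coherent-information formula for the
quantum capacity, a single-letter formula for degradable channels, and an upper
bound on the private capacity \cite[Theorems~2--5]{WQ18}. They asked whether the
upper bound is achievable. The Gibbs condition excludes natural examples, such as
a constraint on a single quadrature, a constraint on only some of the modes, or
no constraint at all.

Several later works are close to this topic. Shirokov studied finite-dimensional
approximation of constrained capacities \cite{Sh17}. Mele \emph{et al.}\ used
truncation with a finite reference system to treat codes of unrestricted energy
for thermal bosonic noise \cite{MCFGL26}. Takimoto and Ogawa gave an
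information-spectrum formula for the unconstrained quantum capacity on separable
spaces, and they evaluated it for finite-dimensional memoryless channels
\cite{TO27}. For entanglement-assisted communication, a general constrained
coding theorem was found earlier by Holevo and Shirokov \cite{HS12}.

Much has also been learned about errors that do not vanish. In finite
dimensions, exponential strong converses are now known for degradable channels
\cite{KBKBW26,W26b} and for general channels \cite{CT26,BT26,CHT26}. For the
unconstrained quantum capacity, strong converses are known for the
quantum-limited amplifier \cite{WTB17} and, with fidelity $O(1/n)$, for the
pure-loss channel \cite{W26a}. A mean energy constraint changes the question,
because a sender who may fail can save energy by sometimes staying silent
\cite{P10,WW14}. Adesso, Lami, and Giovannetti found the resulting relation
between rate and error for classical communication over Gaussian channels
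\cite{ALG26}. Energy-constrained two-way assisted communication over the
pure-loss channel is treated in \cite{Pi26,FMLG26}.

The purpose of the present paper is to find out what the assumptions in
\eqref{eq:WQ} are needed for. At vanishing error, neither is needed. At fixed
error, the Gibbs condition characterizes the observables for which exact formulas
of the form below hold for every channel, and many channels obey these formulas
without it. Our contributions are as follows.
\begin{itemize}
\item Section~\ref{sec:general} proves the quantum and private coding theorems
for every channel and every energy observable (Theorem~\ref{thm:general}).
Corollary~\ref{cor:open} answers the question from \cite{WQ18}.
\item Section~\ref{sec:deg} proves the single-letter formula for every degradable
channel, again without \eqref{eq:WQ} (Theorem~\ref{thm:deg}).
\item Sections~\ref{sec:conv} and \ref{sec:fixed} determine the optimal rates at
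every error $\eps\in(0,1)$ and every positive leakage $\delta\ne1-\eps$
(Theorem~\ref{thm:fixed}), assuming an approximation property of the channel and
the observable (Condition~\ref{cond}).
\item Section~\ref{sec:gibbs} derives Condition~\ref{cond} from a Gibbs observable
at the input, the output, or the environment. It also shows that every non-Gibbs
observable admits a channel violating the fixed-error formulas
(Theorem~\ref{thm:gibbs}).
\item Section~\ref{sec:bosonic} verifies Condition~\ref{cond} for positive
semi-definite quadratic observables and finite-mode linear bosonic channels whose
environment has finite energy (Theorem~\ref{thm:bosonic}). It also proves
exponential strong converses for unconstrained Gaussian channels
(Theorem~\ref{thm:exp}).
\end{itemize}

Theorems~\ref{thm:general} and \ref{thm:deg} follow by truncation, once every
entropy is written as a conditional entropy of a finite system. The fixed-error
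results take more work. They build on the blowing-up method of Beigi and
Tomamichel \cite{BT26}, who approximate the projector onto the image of the
channel isometry by an operator of small projective tensor norm, with a bound
that depends on the dimension. We replace that norm by a smaller one-sided norm,
include the energy in the operator to be approximated, and construct an
approximation that handles all energy scales at once.

\section{Quantum information preliminaries}

\subsection{States, channels, and truncation}

All Hilbert spaces are separable, $\log$ is to base two, and $\Vert\cdot\Vert$ is
the vector or operator norm. A channel $\cN$ from $A$ to $B$ has an isometric
extension $V:A\to BE$ and a complementary channel $\cNc$ from $A$ to $E$. It is
degradable if $\cNc=\mathcal D\circ\cN$ for some channel $\mathcal D$. For a
vector $\phi$, not necessarily normalized, a system subscript denotes the
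corresponding marginal of $|\phi\rangle\langle\phi|$. We write $\pi$ for a
maximally mixed state and $\Phi$ for a maximally entangled state.

Let $Q_d$ be finite-rank projectors on a system $Z$ that increase to the
identity, and let $|e\rangle$ be a unit vector in the range of $Q_1$. The
truncation channel is
\begin{equation}
\mathcal T_d(\rho)\equiv Q_d\rho Q_d+\Tr\{(I-Q_d)\rho\}|e\rangle\langle e|.
\label{eq:trunc}
\end{equation}
It has the isometric extension
$|z\rangle\mapsto Q_d|z\rangle\otimes|0\rangle+|e\rangle\otimes(I-Q_d)|z\rangle$,
with environment $\mathbb C|0\rangle\oplus Z$. This extension converges strongly
to $|z\rangle\mapsto|z\rangle\otimes|0\rangle$.

\subsection{Entropies and information}

If $R$ has finite dimension $M$ and $Z$ is arbitrary, then
$H(R|Z)\equiv H(R)-I(R;Z)$ is finite and does not decrease under channels acting
on $Z$. The Alicki--Fannes--Winter (AFW) inequality \cite{AF04,Wi16}, in the form
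recalled in \cite[Section~II]{WQ18}, states that
$\frac12\Vert\rho-\sigma\Vert_1\le t\le1$ implies
\begin{equation}
|H(R|Z)_\rho-H(R|Z)_\sigma|\le2t\log M+g(t), \label{eq:AFW}
\end{equation}
where $g(t)\equiv(t+1)\log(t+1)-t\log t$ and $g(1)=2$. By truncation and
\eqref{eq:AFW}, the following finite-dimensional facts hold whenever $R$ and $R'$
are finite dimensional:
\begin{align}
&H(RR'|Z)=H(R'|Z)+H(R|R'Z),\label{eq:chain}\\
&H(R|B)=-H(R|E)\quad\text{for a pure state of }RBE,\label{eq:dual}\\
&H(R|Z)_\rho\ge\log(M/\lambda)\quad\text{if }
\rho_{RZ}\le\lambda\,\pi_R\otimes\sigma_Z\text{ and }\Tr\sigma\le1.\label{eq:min}
\end{align}
The coherent information of a finite-rank state $\rho$ is
$I_c(\rho,\cN)\equiv-H(R|B)=H(R|E)$, where $R$ is a finite-dimensional purifying
system. It vanishes for pure $\rho$. A finite ensemble $\{\mu_x,\rho_x\}$ of
finite-rank states, with label $X$ and average $\overline\rho$, satisfies
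\begin{equation}
I(X;B)-I(X;E)=I_c(\overline\rho,\cN)-\sum_x\mu_xI_c(\rho_x,\cN). \label{eq:SW}
\end{equation}
In finite dimensions this follows from $I_c=H(B)-H(E)$ \cite{SW98}. In general,
the restriction of $V$ to the support of $\overline\rho$ is a norm limit of
isometries into finite-dimensional subspaces $B_d\otimes E_d$, and every term in
\eqref{eq:SW} converges by \eqref{eq:AFW}.

\section{Energy-constrained codes and capacities}

\begin{definition}[Energy observable]
An energy observable is any self-adjoint operator $G$ that is bounded from below,
shifted so that its spectrum has infimum zero. The quantity
$\Tr\{G\rho\}\in[0,\infty]$ is the mean outcome of a measurement of $G$, and
$\Gb_n\equiv\frac1n\sum_{i=1}^nG_i$. An observable $H\ge0$ is a Gibbs observable
if $\Tr\{e^{-\beta H}\}<\infty$ for all $\beta>0$.
\end{definition}

Continuous spectrum and infinite degeneracy are allowed, and $G=0$ describes
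unconstrained communication. We take $P>0$ throughout. Nothing is lost, because
coding with $P=0$ is unconstrained coding for the restriction of $\cN$ to
$\ker G$. By the energy of a state $\rho$ of $A^n$ we mean $\Tr\{\Gb_n\rho\}$.

\subsection{Communication tasks}

We use the four tasks of \cite{WQ18}, with separate parameters for decoding error
and leakage.

A \emph{quantum communication code} of length $n$ and size $M$ has an encoding
channel from an $M$-dimensional system $S$ to $A^n$ and a decoding channel from
$B^n$ to $S$. Every encoded state has energy at most $P$, and every pure state of
$RS$ is reproduced with (squared) fidelity at least $1-\eps$. An
\emph{entanglement transmission code} has to meet these two requirements only for
the input $\Phi_{RS}$.

A \emph{private communication code} has states $\rho^1,\dots,\rho^M$ of $A^n$, a
measurement $\{\Lambda_m\}$ on $B^n$, and a state $\omega$ of $E^n$, such that for
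every $m$
\begin{equation}
\Tr\{\Gb_n\rho^m\}\le P,\qquad
\Tr\{\Lambda_m\cN^{\otimes n}(\rho^m)\}\ge1-\eps,\qquad
\tfrac12\Vert\cNc^{\otimes n}(\rho^m)-\omega\Vert_1\le\delta.
\end{equation}
A \emph{secret key transmission code} has to meet these three requirements only on
average over $m$. A private communication code with $\delta=1$ is a
\emph{classical code}.

For each task, let $M^*_n$ be the supremum of the sizes of codes of length $n$.
The quantity $\liminf_n\frac1n\log M_n^*$ is denoted by $Q_\eps$, $E_\eps$,
$P_{\eps,\delta}$, and $K_{\eps,\delta}$, respectively. Clearly $Q_\eps\le E_\eps$
and $P_{\eps,\delta}\le K_{\eps,\delta}$. Their limits as $\eps,\delta\to0$ are the
capacities $Q(\cN,G,P)$, $E(\cN,G,P)$, $P(\cN,G,P)$, and $K(\cN,G,P)$.

\subsection{Regularized information quantities}

Define
\begin{equation}
q_k(P)\equiv\sup I_c(\rho,\cN^{\otimes k}),\qquad
p_k(P)\equiv\sup\,[I(X;B^k)-I(X;E^k)],\qquad
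c_k(P)\equiv\sup I(X;B^k).
\end{equation}
The first supremum is over finite-rank states of $A^k$ with energy at most $P$.
The other two are over finite ensembles whose average state has energy at most
$P$. Set $q(P)\equiv\sup_kq_k(P)/k$, and define $p(P)$ and $c(P)$ in the same way.
No difference of infinite entropies occurs in these definitions.

\begin{lemma}\label{lem:concave}
We have $0\le q\le p\le c$, and each supremum over $k$ is a limit. Each
$f\in\{q,p,c\}$ is either identically infinite on $(0,\infty)$, or finite,
non-decreasing, concave, and continuous there. In both cases
$f(\theta P)\ge\theta f(P)$ for $\theta\in(0,1)$.
\end{lemma}

\begin{proof}
A pure state of low energy shows that $q\ge0$, and \eqref{eq:SW} applied to a
spectral decomposition gives $q\le p$. Monotonicity and $p\le c$ are immediate.
Tensor products of states or ensembles give
\begin{equation}
f_{k+l}\!\left(\frac{kP+lP'}{k+l}\right)\ge f_k(P)+f_l(P').
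\end{equation}
Fekete's lemma then gives the limits. It follows that
$f(\theta P+(1-\theta)P')\ge\theta f(P)+(1-\theta)f(P')$ for rational $\theta$,
and by monotonicity for all $\theta\in(0,1)$. Taking $\theta$ and $P'$ small shows
that one infinite value forces all values to be infinite. A finite concave
function on an open interval is continuous, and the last claim follows by letting
$P'\to0$.
\end{proof}

\section{Energy-constrained quantum and private capacities of general channels}
\label{sec:general}

We use the unconstrained coding theorems for finite-dimensional channels in the
following form. Every rate below the coherent information of a state is achievable
with worst-case entanglement fidelity tending to one \cite{D05,BKN00}. For any
finite ensemble, every rate below $I(X;B)-I(X;E)$ is achievable with maximal error
and maximal leakage tending to zero \cite{D05,CWY04}, and every rate below $I(X;B)$
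is achievable with maximal error tending to zero \cite{H98,SW97}.

\begin{theorem}\label{thm:general}
For every channel $\cN$, every energy observable $G$, and every $P>0$, the
following equalities hold in $[0,\infty]$:
\begin{equation}
Q(\cN,G,P)=E(\cN,G,P)=q(P),\qquad P(\cN,G,P)=K(\cN,G,P)=p(P).
\end{equation}
Also, classical codes achieve every rate below $c(P)$ with vanishing error.
\end{theorem}

\begin{proof}
We prove the three achievability statements together. Let $f\in\{q,p,c\}$ and
$r<f(P)$. By Lemma~\ref{lem:concave}, there are $k$ and a state $\tau_{RA^k}$ with
$R$ finite dimensional, with energy strictly below $P$, and with information
quantity larger than $kr$. This state is pure if $f=q$, and it is classical on $R$
otherwise.

By the weak law of large numbers, a measurement of $\Gb_{kl}$ on $\tau^{\otimes l}$
gives an outcome at most $P$ with probability tending to one. Hence there are
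finite-rank projectors $\Pi_l\le\mathbf 1[\Gb_{kl}\le P]$ on $A^{kl}$ with
$\Tr\{\Pi_l\tau^{\otimes l}\}\to1$. The normalized state
$\Pi_l\tau^{\otimes l}\Pi_l$ is again pure or classical on $R^l$, respectively, and
its trace distance from $\tau^{\otimes l}$ tends to zero. By \eqref{eq:AFW}, the
information quantity changes by $o(l)$. Fix $l$ for which it exceeds $klr$.

Restrict $\cN^{\otimes kl}$ to the range of $\Pi_l$ and follow it by a truncation
$\mathcal T_d$ of $B^{kl}$. This channel has finite-dimensional input and output.
Its environment consists of $E^{kl}$ and the environment of $\mathcal T_d$. The
convergence stated after \eqref{eq:trunc}, together with \eqref{eq:AFW}, shows that
its information quantity still exceeds $klr$ for large $d$. Apply the
finite-dimensional coding theorem to it. All encoded states are supported on a
tensor power of the range of $\Pi_l$, so all have energy at most $P$. Secrecy from
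the larger environment implies secrecy from the true one. To obtain every block
length, fill the remaining uses, of which there are fewer than $kl$, with a fixed
state of energy at most $P$. Thus $r$ is achievable.

The converses follow \cite{D05,WQ18}. Consider an entanglement transmission code,
fix $P'>P$, and put $\kappa\equiv2/(1-P/P')$. Decompose the encoded state of $RA^n$
into pure states. By Markov's inequality and the union bound, one of them has
energy at most $P'$ and is decoded with fidelity at least $1-\kappa\eps$. Its
marginal on $A^n$ has rank at most $M$. For $\kappa\eps\le1$, data processing and
\eqref{eq:AFW} therefore give
\begin{equation}
(1-2\sqrt{\kappa\eps})\log M\le nq(P')+2.
\end{equation}
Letting $n\to\infty$, then $\eps\to0$, and then $P'\to P$ proves
$E(\cN,G,P)\le q(P)$.

For a secret key transmission code with uniform message $X$, \eqref{eq:AFW} gives
$H(X|B^n)\le2\eps\log M+2$ and $H(X|E^n)\ge(1-2\delta)\log M-2$. Hence
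$(1-2\eps-2\delta)\log M\le np(P)+4$, which proves $K(\cN,G,P)\le p(P)$.
\end{proof}

In \cite{WQ18}, the private information $C_p(\cN,G,P)$ is the supremum of
$\chi(\cN(\mu))-\chi(\cNc(\mu))$ over Borel probability measures $\mu$ on input
states whose barycenter $\overline\rho$ has energy at most $P$. Here
$\chi(\cN(\mu))\equiv\int D(\cN(\rho)\Vert\cN(\overline\rho))\,\mu(d\rho)$, and
both terms are finite under \eqref{eq:WQ}.

\begin{corollary}\label{cor:open}
Under \eqref{eq:WQ}, the upper bound in \cite[Theorem~4]{WQ18} is an equality:
$P(\cN,G,P)=\lim_k\frac1kC_p(\cN^{\otimes k},\Gb_k,P)$.
\end{corollary}

\begin{proof}
It suffices to show that finite ensembles give the same supremum. Take increasing
finite partitions that generate the Borel sets of the state space, and replace
each state by the $\mu$-average of its cell. This gives finite ensembles with the
same barycenter. By convexity of relative entropy, the environment's Holevo
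quantity does not increase. By martingale convergence, the cell averages converge
in trace norm to the original state, $\mu$-almost surely. Lower semicontinuity of
relative entropy and Fatou's lemma show that the lower limit of the receiver's
Holevo quantity is at least its original value.
\end{proof}

\section{Single-letter formula for degradable channels}\label{sec:deg}

The next theorem extends the finite-dimensional results of \cite{DS05,Sm08} and
removes both conditions from \cite[Theorem~3]{WQ18}.

\begin{theorem}\label{thm:deg}
Let $\cN$ be degradable, $G$ any energy observable, and $P>0$. Then all four
capacities are equal to
\begin{equation}
q_1(P)=\sup\{I_c(\rho,\cN):\ \rho\text{ has finite rank and }\Tr\{G\rho\}\le P\}.
\end{equation}
\end{theorem}

\begin{proof}
Since $q_1\le q\le p$, it suffices to prove $p\le q_1$. For finite-dimensional
systems $S$ and $S'$, set $\Delta(S|S')\equiv H(S|S'E)-H(S|S'B)$. Degradability
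gives $\Delta\ge0$. In particular $I_c\ge0$, and \eqref{eq:SW} shows that $I_c$ is
concave on finite-rank states. The same holds for $\cN^{\otimes n}$.

Let $\sigma_{RZA}$ be a state with $R$ finite dimensional and $\sigma_A$ of finite
rank. We claim that
\begin{equation}
H(R|ZE)-H(R|ZB)\le2I_c(\sigma_A,\cN). \label{eq:side}
\end{equation}
Truncating $Z$ leaves $\sigma_A$ unchanged, so we may take $Z$ finite dimensional
and purify $\sigma$ by a finite-dimensional system $R'$. Then \eqref{eq:chain} gives
$2I_c(\sigma_A,\cN)=\Delta(ZRR')=\Delta(Z)+\Delta(R|Z)+\Delta(R'|ZR)\ge\Delta(R|Z)$,
as claimed.

Now take a finite ensemble on $A^n$ with average energy at most $P$, and fix
$\gamma>0$. The observable $G'\equiv\gamma\lfloor G/\gamma\rfloor$ satisfies
$G'\le G\le G'+\gamma$ and has an orthonormal eigenbasis whose first vector
$|e\rangle$ has eigenvalue zero. The truncation $\mathcal T_d$ onto the first $d$
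basis vectors does not increase the mean of $G'$. Apply $\mathcal T_d^{\otimes n}$
to each state of the ensemble. The new average $\rho$ has energy at most
$P+\gamma$, and $\rho$ and its marginals $\rho_i$ have finite rank. Let $R$ purify
$\rho$, and set $Z_i\equiv B_1\cdots B_{i-1}E_{i+1}\cdots E_n$. The new ensemble
satisfies
\begin{align}
I(X;B^n)-I(X;E^n)&\le I_c(\rho,\cN^{\otimes n})
=\frac12\sum_{i=1}^n\left[H(R|Z_iE_i)-H(R|Z_iB_i)\right]\\
&\le\sum_{i=1}^nI_c(\rho_i,\cN)\le nq_1(P+\gamma).
\end{align}
The first inequality uses \eqref{eq:SW} and $I_c\ge0$. The equality is a
telescoping sum. The second inequality is \eqref{eq:side}, and the third is
concavity. Letting $d\to\infty$ with \eqref{eq:AFW}, we find
$p(P)\le q_1(P+\gamma)$. Replacing $P$ by $P-\gamma$ and letting $\gamma\to0$ with
Lemma~\ref{lem:concave} completes the proof.
\end{proof}

\section{Converting codes of low fidelity}\label{sec:conv}

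This section turns a code that works with small probability into an input of large
coherent or private information, while keeping track of its energy.

\subsection{A one-sided norm}

\begin{definition}
For an operator $Y$ on $BE$, let $\hn{Y}\in[0,\infty]$ be the infimum of all
$\Gamma$ such that
\begin{equation}
Y=\Gamma\,(K\otimes I_E)(I_B\otimes L) \label{eq:factor}
\end{equation}
for some system $C$ and contractions $L:E\to CE$ and $K:BC\to B$.
\end{definition}

This is the extended Haagerup tensor norm \cite{ER03}. The system $C$ can be viewed
as a message of unlimited size from the environment to the receiver. A
factorization exists for every $\Gamma>\hn{Y}$.

\begin{lemma}\label{lem:norm}
The norm $\hn{\cdot}$ is subadditive and submultiplicative, and it does not increase
when an identity operator is adjoined on either side of the cut. Moreover:
\begin{enumerate}
\item[(i)] $\hn{K_B\otimes L_E}\le\Vert K\Vert\Vert L\Vert$.
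\item[(ii)] $\hn{Y}\le\Vert Y\Vert_1$ for $Y$ of finite rank.
\item[(iii)] $\hn{Y}\le D^2\Vert Y\Vert$ if $Y=QYQ$ for a projector $Q$ of rank $D$
on $B$, or on $E$.
\item[(iv)] If $Y=\int K_\xi\otimes L_\xi\,\mu(d\xi)$ for strongly continuous
families of contractions and a complex measure $\mu$ on a Euclidean space, then
$\hn{Y}$ is at most the total variation of $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a sum, take the direct sum of the message systems and weight both the maps $K$
and the maps $L$ by $\sqrt{\Gamma/(\Gamma+\Gamma')}$ and
$\sqrt{\Gamma'/(\Gamma+\Gamma')}$. For a product, take their tensor product and use
$KLK'L'=KK'LL'$. The claim about identities and (i) are immediate. For (ii), it
suffices to treat $|u\rangle\langle v|$ with unit vectors $u$ and $v$. Let $L$ move
its input into $C$, prepare a fresh copy of $u$, and move the $B$ share of that copy
into $C$ as well. Let $K$ apply $\langle v|$ to the two original systems and output
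the fresh share. For (iii), expand $Y$ in $D^2$ matrix units and use (i). For (iv),
absorb the phase of $\mu$ into $K_\xi$ and normalize $\mu$ to a probability measure.
Take $C=L^2(\mu)$, let $L$ map $y$ to the function $\xi\mapsto L_\xi y$, and let $K$
map a function $\xi\mapsto b_\xi$ to $\int K_\xi b_\xi\,\mu(d\xi)$.
\end{proof}

Call a uniformly bounded sequence of operators $Y_n$ on $B^nE^n$
\emph{subexponential} if, for all $\eta,\gamma>0$ and all sufficiently large $n$,
there is $Y_n'$ with $\Vert Y_n-Y_n'\Vert\le\eta$ and $\hn{Y_n'}\le2^{\gamma n}$.

\begin{condition}[Subexponential coupling]\label{cond}
For some isometric extension $V$ of $\cN$, the following sequence is subexponential:
\begin{equation}
W_n\equiv V^{\otimes n}e^{-\Gb_n}V^{\dag\otimes n}=\big(Ve^{-G/n}V^\dag\big)^{\otimes n}.
\end{equation}
\end{condition}

Linear combinations and products of subexponential sequences are subexponential.
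By the Weierstrass theorem, Condition~\ref{cond} thus makes $f(W_n)$ subexponential
for every continuous $f:[0,1]\to\mathbb R$.

\subsection{Blowing up with an energy cutoff}

Let $\Pi_n(x)\equiv V^{\otimes n}\mathbf 1[\Gb_n\le x]V^{\dag\otimes n}$. Given
$0<x<x'$, fix a continuous $f:[0,1]\to[0,1]$ that equals one on $[e^{-x},1]$ and zero
on $[0,e^{-x'}]$. Then
\begin{equation}
\Pi_n(x)f(W_n)=\Pi_n(x),\qquad\Pi_n(x')f(W_n)=f(W_n). \label{eq:cutoff}
\end{equation}
The next proposition adapts the blowing-up lemmas of \cite{BT26} to this cutoff and
to the norm $\hn{\cdot}$.

\begin{proposition}\label{prop:blow}
Let $t\in(0,1/5)$ and $F\in(0,1]$. Suppose that $\Vert Y-f(W_n)\Vert\le t\sqrt F$ and
$\Gamma>\max\{1,\hn{Y}\}$, and set $\nu\equiv4\Gamma^2/F$.
\begin{enumerate}
\item[(a)] Let $\dim R=M$, and let $\phi$ be a vector of $RB^nE^n$ with
$\phi_{RE^n}\le\pi_R\otimes\sigma$, $\Tr\sigma\le1$, and
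$\Vert\Pi_n(x)\phi\Vert^2\ge F$. Then
\begin{equation}
(1-2t)\log M\le nq(x')+\log\nu+2.
\end{equation}
\item[(b)] Let $\Lambda_1,\dots,\Lambda_M\ge0$ act on $B^n$, with
$\sum_m\Lambda_m\le I$. Let $\phi^m=\Lambda_m^{1/2}\xi^m$, where the $\xi^m$ are
vectors of $A'B^nE^n$ of norm at most one and $A'$ is arbitrary. If
$\Vert\Pi_n(x)\phi^m\Vert^2\ge F$ for all $m$, then
\begin{equation}
(1-3t)\log M\le nc(x')+\log(\nu/t)+3.
\end{equation}
\item[(c)] If in (b) also $\phi^m_{E^n}\le\lambda\omega$ for all $m$ and one state
$\omega$, then
\begin{equation}
(1-5t)\log M\le np(x')+\log(\lambda\nu^2/t)+5.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\phi$ be any of the vectors in the statement, so that $\Vert\phi\Vert\le1$. Let
$u$ and $v$ be the normalizations of $f(W_n)\phi$ and $Y\phi$. By \eqref{eq:cutoff},
$\Vert f(W_n)\phi\Vert\ge\sqrt F$, and $u$ is the channel output of a pure input with
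energy at most $x'$. The two unnormalized vectors are at distance at most $t\sqrt F$.
Hence $\Vert Y\phi\Vert^2\ge F/4$, and the sine of the angle between $u$ and $v$ is at
most $t$. This sine is their normalized trace distance. Write $Y$ as in
\eqref{eq:factor}.

(a) Since $K$ is a contraction acting on systems that are traced out,
\begin{equation}
v_{RE^n}\le\nu\Tr_C\{L\phi_{RE^n}L^\dag\}\le\nu\,\pi_R\otimes\Tr_C\{L\sigma L^\dag\}.
\label{eq:eve}
\end{equation}
Thus $H(R|E^n)_v\ge\log(M/\nu)$ by \eqref{eq:min}. On the other hand,
$H(R|E^n)_u\le nq(x')$ by \eqref{eq:dual}. The claim follows from \eqref{eq:AFW}.

(b) Set $J_m\equiv K(\Lambda_m\otimes I_C)K^\dag$, so that $\sum_mJ_m\le I$. For every
vector $y$,
\begin{equation}
|\langle y|Y\phi^m\rangle|=\Gamma\,|\langle\Lambda_m^{1/2}K^\dag y|L\xi^m\rangle|
\le\Gamma\langle y|J_m|y\rangle^{1/2}.
\end{equation}
Let $\Theta_m\equiv\mathbf 1[J_m\ge t/\nu]$. Taking $y$ in the kernel of $\Theta_m$
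gives $\Vert(I-\Theta_m)Y\phi^m\Vert^2\le\Gamma^2t/\nu=tF/4$, and hence
$\Vert(I-\Theta_m)v^m\Vert^2\le t$. Also $\sum_m\Theta_m\le(\nu/t)I$. Consider the
uniform ensemble of the $v^m$, with label $X$. The test
$\sum_m|m\rangle\langle m|\otimes\Theta_m$ accepts the state of $XB^n$ with probability
at least $1-t$, and it accepts the product of the marginals with probability at most
$\nu/(tM)$. Monotonicity of relative entropy gives
$I(X;B^n)_v\ge(1-t)\log M-\log(\nu/t)-1$. By \eqref{eq:AFW},
\begin{equation}
I(X;B^n)_u\ge(1-3t)\log M-\log(\nu/t)-3. \label{eq:bob}
\end{equation}
The left-hand side is at most $nc(x')$.

(c) As in \eqref{eq:eve}, $v^m_{E^n}\le\lambda\nu\Tr_C\{L\omega L^\dag\}$ for all $m$.
So $I(X;E^n)_v\le\log(\lambda\nu)$ by \eqref{eq:min}, and
$I(X;E^n)_u\le\log(\lambda\nu)+2t\log M+2$ by \eqref{eq:AFW}. Subtract this from
\eqref{eq:bob}.
\end{proof}

\subsection{Energy distribution of a code}

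A code can only succeed on the part of its input that has enough energy to support
its rate. The following proposition makes this precise, allowing for superpositions
of different energies.

\begin{proposition}\label{prop:tail}
Assume Condition~\ref{cond}, and let $r,x>0$ and $\eps\in(0,1)$. Consider codes of
size $M\ge2^{nr}$ along an infinite set of lengths $n$. Let $\tau_n(x)$ be the
probability that a measurement of $\Gb_n$ on the average input state gives an outcome
larger than $x$. Then $\liminf_n\tau_n(x)$ is at least
\begin{enumerate}
\item[(a)] $1-\eps$, for entanglement transmission codes with $r>q(x)$;
\item[(b)] $1-\eps$, for secret key transmission codes with $r>c(x)$;
\item[(c)] $1-\eps-\delta$, for secret key transmission codes with $r>p(x)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case we specify unit output vectors $\psi^m$ with probabilities $\mu_m$, and
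operators $0\le T_m\le I$. We then set $\phi^m\equiv T_m\psi^m$ and
$a\equiv\sum_m\mu_m\langle\psi^m|\phi^m\rangle$.

In case (a), decompose the encoded state of $RA^n$ into pure states and apply
$V^{\otimes n}$ to obtain the $\psi^m$. Let $U$ be an isometric extension of the
decoder, and let $T_m\equiv U^\dag(\Phi_{RS}\otimes I)U$. Then $a\ge1-\eps$. Each
$\phi^m$ has the form $U^\dag(|\Phi\rangle\otimes|\chi\rangle)$ with
$\Vert\chi\Vert\le1$. Since $U^\dag$ is a contraction on the receiver's systems,
$\phi^m_{RE^n}\le\pi_R\otimes\chi_{E^n}$.

In cases (b) and (c), purify $\rho^m$ by a system $A'$, apply $V^{\otimes n}$ to obtain
$\psi^m$, and let $\mu_m=1/M$. In case (b), take $T_m\equiv\Lambda_m$, so that
$a\ge1-\eps$. In case (c), we may assume $\eps+\delta<1$. Fix $\lambda\ge1$, apply
Lemma~\ref{lem:filter} of the appendix to $\psi^m_{E^n}$ and $\omega$ to obtain $Z_m$,
and take $T_m\equiv\Lambda_m\otimes Z_m$. Then
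$\phi^m_{E^n}\le Z_m\psi^m_{E^n}Z_m\le\lambda\omega$. Since $T_m\ge\Lambda_m+Z_m-I$,
\begin{equation}
a\ge1-\eps-\delta-\delta/\lambda, \label{eq:a}
\end{equation}
and we take $\lambda$ large enough for this to be positive.

We claim that $\sum_m\mu_m\Vert\Pi_n(x)\phi^m\Vert^2\to0$. Otherwise this average is at
least $2F$ along a subsequence, for a constant $F>0$. The indices with
$\Vert\Pi_n(x)\phi^m\Vert^2\ge F$ then have total probability at least $F$. Apply
Proposition~\ref{prop:blow} to one such index in case (a), and to the at least $FM$ such
messages in the other cases. Condition~\ref{cond} lets us take $\Gamma=2^{\gamma n+1}$
for any $\gamma>0$. Divide by $n$, let $n\to\infty$, and then let $\gamma,t\to0$ and
$x'\to x$. This gives $r\le q(x)$, $r\le c(x)$, or $r\le p(x)$, respectively, contrary
to the assumption.

Finally, $\sum_m\mu_m\Vert\phi^m\Vert^2\le a$ because $T_m^2\le T_m$, and
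$\sum_m\mu_m\Vert(I-\Pi_n(x))\psi^m\Vert^2=\tau_n(x)$. Split each inner product
$\langle\psi^m|\phi^m\rangle$ with $\Pi_n(x)$ and $I-\Pi_n(x)$. The Cauchy--Schwarz
inequality gives $a\le o(1)+\sqrt{a\,\tau_n(x)}$. As $a$ is bounded away from zero,
$\tau_n(x)\ge a-o(1)$. In case (c), we conclude by letting $\lambda\to\infty$.
\end{proof}

\section{Energy-constrained capacities at fixed error}\label{sec:fixed}

\begin{theorem}\label{thm:fixed}
Suppose that $\cN$ and $G$ satisfy Condition~\ref{cond}. Let $P>0$, $\eps\in(0,1)$, and
$\delta\in(0,1]$ with $\eps+\delta\ne1$. Then $\frac1n\log M_n^*$ converges in
$[0,\infty]$ for each of the four tasks, and the limits are
\begin{align}
Q_\eps=E_\eps&=q\!\left(\frac{P}{1-\eps}\right),\label{eq:Qeps}\\
P_{\eps,\delta}=K_{\eps,\delta}&=
\begin{cases}
\sup\big\{\min\{p(x),c(y)\}:\ x,y>0,\ (1-\eps-\delta)x+\delta y\le P\big\}
&\text{if }\eps+\delta<1,\\[1mm]
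c\big(P/(1-\eps)\big)&\text{if }\eps+\delta>1.
\end{cases}\label{eq:Peps}
\end{align}
\end{theorem}

The achievability proof uses the idea of occasional silence from \cite{P10,WW14}. The
transition at $\eps+\delta=1$ was found by Graves and Wong for unconstrained classical
wiretap channels \cite{GW17}. Under an energy constraint, the classical capacity enters
on both sides of this transition.

\medskip
\begin{proof}
We begin with achievability. An idle state is a fixed product state of energy at most
$\gamma$, and one exists for every $\gamma>0$.

Let $r<q(P/(1-\eps))$. By Lemma~\ref{lem:concave}, we can choose $x$, $\eps'<\eps$, and
$\gamma$ with $q(x)>r$ and $(1-\eps')x+\gamma\le P$. With probability $1-\eps'$, the
encoder uses a code of rate $r$, energy $x$, and vanishing error from
Theorem~\ref{thm:general}. Otherwise it sends the idle state. Every encoded state has
energy at most $P$, and the error is at most $\eps'+o(1)$. So $Q_\eps\ge r$. If
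$\eps+\delta>1$, do the same with a classical code and $\eps'\in(1-\delta,\eps)$. The
leakage is at most $1-\eps'<\delta$, so $P_{\eps,\delta}\ge c(P/(1-\eps))$.

Now let $\eps+\delta<1$, and let $r>0$ be below the supremum in \eqref{eq:Peps}. By
Lemma~\ref{lem:concave}, there are $x$, $y$, $\eps'<\eps$, $\delta'<\delta$, and $\gamma$
such that $p(x)>r$, $c(y)>r$, and $(1-\eps'-\delta')x+\delta'y+\gamma<P$. The encoder
chooses among three options, independently of the message:
\begin{enumerate}
\item with probability $1-\eps'-\delta'$, a private code of energy $x$;
\item with probability $\delta'$, a classical code of energy $y$;
\item with probability $\eps'$, the idle state.
\end{enumerate}
Both codes have size $\lceil2^{nr}\rceil$ and length $n-\lceil\sqrt n\rceil$. The other
$\lceil\sqrt n\rceil$ uses tell the receiver which of the two was chosen, by means of a
classical code of energy $y$. For large $n$, every codeword has energy at most $P$ and
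error at most $\eps'+o(1)$. The environment's state is independent of the message in
option 3, and it is so up to $o(1)$ in option 1. Hence the leakage is at most
$\delta'+o(1)$, and $P_{\eps,\delta}\ge r$.

For the converses, suppose that codes of size at least $2^{nr}$ exist for infinitely many
$n$, where $r>0$. The average energy constraint reads
\begin{equation}
\int_0^\infty\tau_n(x)\,dx\le P. \label{eq:mean}
\end{equation}
For entanglement transmission, Proposition~\ref{prop:tail}(a) and \eqref{eq:mean} give
$(1-\eps)x\le P$ whenever $q(x)<r$. By continuity, $r\le q(P/(1-\eps))$. In the same way,
part (b) gives $r\le c(P/(1-\eps))$ for secret key transmission.

It remains to treat $\eps+\delta<1$. Set $x_0\equiv\inf\{x>0:p(x)\ge r\}$ and
$y_0\equiv\inf\{y>0:c(y)\ge r\}$, so that $y_0\le x_0\le\infty$. Parts (b) and (c) give
\begin{equation}
\liminf_n\tau_n(x)\ge(1-\eps-\delta)\,\mathbf 1[x<x_0]+\delta\,\mathbf 1[x<y_0].
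\end{equation}
By Fatou's lemma and \eqref{eq:mean}, $(1-\eps-\delta)x_0+\delta y_0\le P$. For $\gamma>0$
and $\theta\equiv P/(P+\gamma)$, the pair $x=\theta(x_0+\gamma)$, $y=\theta(y_0+\gamma)$ is
therefore feasible in \eqref{eq:Peps}. Lemma~\ref{lem:concave} gives
$\min\{p(x),c(y)\}\ge\theta r$. Letting $\gamma\to0$ completes the proof.
\end{proof}

\section{The role of the Gibbs condition}\label{sec:gibbs}

\subsection{A Gibbs observable at the input}

The number of levels of a Gibbs observable below $x$ may be almost exponential in $x$, and
one channel use may carry energy of order $n$. An approximation to $W_n$ can therefore
afford to examine the highest energies only a bounded number of times. The following
recursion arranges this. It is modeled on variable-time quantum search \cite{A10}.

Fix integers $n,k\ge1$, and let $J$ be the least integer with $4^J\ge3n+1$, so that
$4^J\le16n$. For $0\le j<J$ and $x\in[0,\infty]$, define
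\begin{equation}
s_j(x)\equiv\min\left\{1,\max\left\{0,\ 4^{-j}\left(\frac xk-\frac{4^j-1}3\right)\right\}\right\}.
\end{equation}
For $x_1,\dots,x_n\in[0,\infty]$ with mean $\overline x$, define
\begin{equation}
b_j\equiv\frac{4^j}n\sum_{i=1}^ns_j(x_i),\qquad\Omega_0\equiv1,\qquad
\Omega_{j+1}\equiv\Omega_j(1-b_j\Omega_j). \label{eq:rec}
\end{equation}

\begin{lemma}\label{lem:rec}
As $k\to\infty$, we have $\Omega_J^k-e^{-\overline x}\to0$, uniformly in $n$ and
$x_1,\dots,x_n$.
\end{lemma}

\begin{proof}
The function $s_j$ rises from zero to one as $x/k$ crosses the interval
$[(4^j-1)/3,(4^{j+1}-1)/3]$. These intervals are consecutive, so
\begin{equation}
s_{j+1}\le s_j,\qquad\sum_{j<J}4^js_j(x)=\min\{x/k,\,(4^J-1)/3\}. \label{eq:tile}
\end{equation}
In particular $b_{j+1}\le4b_j$. Put $a_j\equiv b_j\Omega_j$. Then $a_0\in[0,1]$. If
$a_j,\Omega_j\in[0,1]$, then $\Omega_{j+1}\in[0,1]$ and $0\le a_{j+1}\le4a_j(1-a_j)\le1$. So
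all of these numbers lie in $[0,1]$, and
\begin{equation}
\Omega_j-b_j\le\Omega_{j+1}\le\frac{\Omega_j}{1+b_j\Omega_j}.
\end{equation}
With $z\equiv k\sum_{j<J}b_j$, induction gives
\begin{equation}
\max\{0,1-z/k\}^k\le\Omega_J^k\le(1+z/k)^{-k}.
\end{equation}
Both bounds converge to $e^{-z}$, uniformly in $z\ge0$. By \eqref{eq:tile} and
$(4^J-1)/3\ge n$, either $z=\overline x$ or $\overline x\ge z\ge k$. Hence
$|e^{-z}-e^{-\overline x}|\le e^{-k}$.
\end{proof}

\begin{theorem}\label{thm:gibbs}
For an energy observable $G$ on $A$, the following are equivalent:
\begin{enumerate}
\item[(i)] $G$ is a Gibbs observable.
\item[(ii)] Condition~\ref{cond} holds for every channel with input $A$.
\item[(iii)] The conclusion of Theorem~\ref{thm:fixed} holds for every channel with input $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Let $x_i$ be the $[0,\infty]$-valued observable on $B_iE_i$ that equals
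$VGV^\dag$ on the range of $V$ and $\infty$ on its orthogonal complement. These observables
commute, and $e^{-\overline x}=W_n$. Given $\eta>0$, Lemma~\ref{lem:rec} provides $k$ such
that $\Vert\Omega_J^k-W_n\Vert\le\eta$ for all $n$.

We have $s_j(x_i)=I-V(I-s_j(G))V^\dag$, and $1-s_j(x)$ vanishes for $x\ge2k4^j$. So for any
$\beta>0$, Lemma~\ref{lem:norm}(ii) gives
\begin{equation}
\hn{s_j(x_i)}\le\kappa\,e^{2\beta k4^j},\qquad\kappa\equiv1+\Tr\{e^{-\beta G}\}.
\end{equation}
By \eqref{eq:rec}, the numbers $\Gamma_j\equiv\max\{1,\hn{\Omega_j}\}$ satisfy $\Gamma_0=1$ and
$\Gamma_{j+1}\le\Gamma_j^2(1+\hn{b_j})\le\Gamma_j^2\cdot2\kappa4^je^{2\beta k4^j}$. Therefore
\begin{equation}
\ln\Gamma_J\le\sum_{j<J}2^{J-1-j}\left[\ln(2\kappa)+j\ln4+2\beta k4^j\right]
\le2^J\ln(8\kappa)+\beta k4^J,
\end{equation}
and so
\begin{equation}
\ln\hn{\Omega_J^k}\le4k\sqrt n\,\ln(8\kappa)+16\beta k^2n.
\end{equation}
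Since $\beta$ can be chosen arbitrarily small after $k$ is fixed, (ii) follows.
Theorem~\ref{thm:fixed} shows that (ii) implies (iii).

Suppose that (i) fails. Then there are $\alpha>0$ and arbitrarily large $x$ for which
$\mathbf 1[G\le x]$ has rank at least $2^{\alpha x}$, since otherwise $\Tr\{e^{-\beta G}\}$
would be finite for all $\beta>0$. Let $\cN$ erase its input with probability $1/2$. This
channel is its own complement, so $q=p=0$. Take $n=\lceil2x/P\rceil$. Encode a system of
dimension $\lceil2^{\alpha x}\rceil$ into the range of $\mathbf 1[G\le x]$ in the first use,
and send states of energy at most $P/2$ in the others. This code has energy at most $P$ and
fidelity at least $1/2$. Thus $\limsup_n\frac1n\log M_n^*\ge\alpha P/2>0$ at $\eps=1/2$, and
(iii) fails.
\end{proof}

\subsection{A Gibbs observable at the output or the environment}

The remaining cases use a known polynomial \cite{KLS96,BCWZ99,She20}, in the way it is used
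in \cite{BT26}. There is a universal constant $c_0>0$ such that, for $3\le d\le n/2$, some
real polynomial of degree at most $d$ equals one at $0$ and has modulus at most
$2^{-c_0d^2/n}$ at $1,\dots,n$. Its Newton expansion $\sum_{s\le d}\alpha_s\binom{\cdot}{s}$
has $|\alpha_s|\le2^s$, because $\alpha_s$ is an $s$th finite difference. Evaluating it at
$\sum_i(1-z_i)$ shows that $\sum_{|S|\le d}\alpha_{|S|}\prod_{i\in S}(1-z_i)$ is within
$2^{-c_0d^2/n}$ of $\prod_iz_i$ on $\{0,1\}^n$. Both expressions are affine in each variable,
so the same bound holds on $[0,1]^n$. Thus every operator $0\le w\le I$ on $BE$ satisfies
\begin{equation}
\Big\Vert w^{\otimes n}-\sum_{|S|\le d}\alpha_{|S|}(I-w)^{\otimes S}\Big\Vert\le2^{-c_0d^2/n},
\qquad\sum_{|S|\le d}|\alpha_{|S|}|\le2^{d+nh_2(d/n)}, \label{eq:poly}
\end{equation}
where $S$ ranges over subsets of $\{1,\dots,n\}$ and $h_2$ is the binary entropy. For
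$d=\lceil n^{2/3}\rceil$, the error tends to zero and the sum of the coefficients is
$2^{o(n)}$.

\begin{proposition}\label{prop:port}
Let $G$ be any energy observable. Suppose that a Gibbs observable $H$ on $B$ satisfies
$\Tr\{H\cN(\rho)\}\le1+\Tr\{G\rho\}$ for all states $\rho$. Then Condition~\ref{cond} holds.
The same is true with $E$ and $\cNc$ in place of $B$ and $\cN$.
\end{proposition}

\begin{proof}
Fix $\ell>0$ and let $Q\equiv\mathbf 1[\sum_iH_i\le n\ell]$. For a unit vector $y$, Markov's
inequality gives
\begin{equation}
\Vert(I-Q)V^{\otimes n}e^{-\Gb_n/2}y\Vert^2
\le\frac1\ell\langle y|(1+\Gb_n)e^{-\Gb_n}|y\rangle\le\frac1\ell.
\end{equation}
Hence $\Vert W_n-QW_nQ\Vert\le2/\sqrt\ell$. Apply \eqref{eq:poly} with $w=Ve^{-G/n}V^\dag$ and
$d=\lceil n^{2/3}\rceil$, and multiply by $Q$ on both sides. For $|S|\le d$, the projector
$Q_S\equiv\mathbf 1[\sum_{i\in S}H_i\le n\ell]$ satisfies $Q_SQ=Q$. As an operator on the
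systems $B_i$ with $i\in S$, it has rank at most
$D\equiv e^{\beta n\ell}(1+\Tr\{e^{-\beta H}\})^d$, for any $\beta>0$. Lemma~\ref{lem:norm} gives
\begin{equation}
\hn{Q(I-w)^{\otimes S}Q}\le\hn{Q_S(I-w)^{\otimes S}Q_S}\le D^2.
\end{equation}
We have thus approximated $W_n$ within $2/\sqrt\ell+o(1)$ by an operator $Y$ with
$\hn{Y}\le e^{2\beta n\ell+o(n)}$. Choose $\ell$ large and then $\beta$ small. The proof for $E$
is the same.
\end{proof}

\begin{remark}
Taking $H=0$ shows that Theorem~\ref{thm:fixed} applies, with any energy observable, to all
channels that have a finite-dimensional output or finitely many Kraus operators.
\end{remark}

\section{Application to bosonic channels}\label{sec:bosonic}

A linear bosonic channel couples finitely many input modes $A$ to finitely many modes $E_0$ in a
fixed state, through a Gaussian unitary $U:AE_0\to BE_1$. Let $|e\rangle_{E_0E'}$ purify the fixed
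state, so that $E=E_1E'$. Gaussian channels are those for which $E_0$ can be taken in the vacuum
\cite{CEGH08}. A quadratic energy observable is a positive semi-definite quadratic form in the
input quadratures, minus the infimum of its spectrum. Examples include $\hat q^2$, the photon
number of a subset of the modes, and zero.

\begin{theorem}\label{thm:bosonic}
Let $\cN$ be a linear bosonic channel whose environment state has finite mean photon number, and
let $G$ be a quadratic energy observable. Then Condition~\ref{cond} holds, and hence so do
\eqref{eq:Qeps} and \eqref{eq:Peps}.
\end{theorem}

\begin{proof}
Say that an operator $O$ has mass at most $\kappa$ if it is an integral of displacement operators
against a complex measure of total variation at most $\kappa$. Conjugation by $U$ takes a
displacement of $AE_0$ to a product of displacements of $B$ and $E_1$, up to a phase. By
Lemma~\ref{lem:norm}(iv), for $O$ on $AE_0$ of mass at most $\kappa$ and $O'$ on $E'$,
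\begin{equation}
\hn{U(O\otimes O')U^\dag}\le\kappa\Vert O'\Vert. \label{eq:mass}
\end{equation}

A Gaussian unitary brings $G$ to a sum of terms $\omega_j\hat a_j^\dag\hat a_j$ and $\hat q_j^2$
on distinct modes \cite[Theorem~21.5.3]{Ho85}. For $s>0$, the operator $e^{-s\hat q^2}$ is a
Gaussian average of displacements, so it has mass at most one. With $N\equiv1/(e^s-1)$,
\begin{equation}
e^{-s\hat a^\dag\hat a}=(N+1)\int\frac{d^2\zeta}{\pi}\,e^{-(N+1/2)|\zeta|^2}D(\zeta)
\end{equation}
has mass at most $(N+1)/(N+1/2)\le2$. So the mass of $e^{-G/n}$ is bounded independently of $n$.

Next consider $O=|j\rangle\langle l|$ for number states of one mode, with characteristic function
$\chi(\zeta)=\Tr\{OD(\zeta)\}$. The function $|\zeta|^2\chi(\zeta)$ is the characteristic function
of $[[O,\hat a^\dag],\hat a]$, which has Hilbert--Schmidt norm at most $4(j+l+1)$. Since
$\int(1+|\zeta|^2)^{-2}d^2\zeta/\pi=1$, the Cauchy--Schwarz inequality and Plancherel's identity
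show that $O$ has mass at most $\int|\chi|\,d^2\zeta/\pi\le1+4(j+l+1)$.

Let $e_n$ be the normalized projection of $e$ onto at most $n^3$ photons in $E_0$. Markov's
inequality gives $\Vert\,|e\rangle\langle e|-|e_n\rangle\langle e_n|\,\Vert=O(n^{-3/2})$. So the
positive contraction $w\equiv U(e^{-G/n}\otimes|e_n\rangle\langle e_n|)U^\dag$ satisfies
$\Vert W_n-w^{\otimes n}\Vert=O(n^{-1/2})$. The expansion of $|e_n\rangle\langle e_n|$ in number
states of $E_0$ has polynomially many terms, with contractions on $E'$ as coefficients. By
\eqref{eq:mass}, $\hn{w}$ is bounded by a polynomial in $n$. Now use \eqref{eq:poly} with
$d=\lceil n^{2/3}\rceil$, noting that $\hn{(I-w)^{\otimes S}}\le(1+\hn{w})^d=2^{o(n)}$.
\end{proof}

\subsection{Special case: Gaussian channels without an energy constraint}

For $G=0$, the functions $q$ and $p$ are constant, and Theorem~\ref{thm:fixed} is a strong
converse. For Gaussian channels, including thermal attenuators, noisy amplifiers, and
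additive-noise channels, the convergence is exponential.

\begin{theorem}\label{thm:exp}
Let $\cN$ be a finite-mode bosonic Gaussian channel, and let $G=0$. For every $r>q$, there is
$\gamma>0$ such that, for large $n$, every entanglement transmission code of size at least $2^{nr}$
has $1-\eps\le2^{-\gamma n}$. For every $r>p$, the same holds for secret key transmission codes,
with $1-\eps-\delta\le2^{-\gamma n}$.
\end{theorem}

\begin{proof}
Take $E_0$ in the vacuum. The vacuum projector has finite mass, so $w\equiv VV^\dag$ has
$\hn{w}<\infty$ by \eqref{eq:mass}. Since $G=0$, we have $f(W_n)=\Pi_n(x)=w^{\otimes n}$. For
$\theta\in(0,1/2)$, $d=\lfloor\theta n\rfloor$, and large $n$, \eqref{eq:poly} gives an operator $Y$
with
\begin{equation}
\Vert Y-w^{\otimes n}\Vert\le2^{-c_0\theta^2n/4},\qquad
\log\hn{Y}\le n\left[\theta\log(2+2\hn{w})+h_2(\theta)\right].
\end{equation}
Let $0<\gamma<c_0\theta^2/4$, and suppose that the asserted bound fails for infinitely many $n$.
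Construct $\psi^m$, $\phi^m$, and $a$ as in the proof of Proposition~\ref{prop:tail}, with
$\lambda=2^{\gamma n+1}$ in \eqref{eq:a}. Then $a\ge2^{-\gamma n-1}$. Each $\psi^m$ lies in the range
of $w^{\otimes n}$, so $\sum_m\mu_m\Vert w^{\otimes n}\phi^m\Vert^2\ge a^2\ge2F$, where
$F\equiv2^{-2\gamma n-3}$. The indices with $\Vert w^{\otimes n}\phi^m\Vert^2\ge F$ have total
probability at least $F$. For fixed $t$ and large $n$, we have
$\Vert Y-w^{\otimes n}\Vert\le t\sqrt F$, so Proposition~\ref{prop:blow}(a) or (c) applies to these
indices. Letting $n\to\infty$ gives
\begin{equation}
(1-5t)r\le q+O(\gamma+\theta+h_2(\theta)),
\end{equation}
with $p$ in place of $q$ for secret key transmission, and with a constant depending only on the
channel. This is false if $t$ and $\theta$, and hence $\gamma$, are small enough.
\end{proof}

\subsection{Special case: The pure-loss channel with a photon-number constraint}

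Let the transmissivity be $\eta\in(1/2,1)$, let $G=\hat a^\dag\hat a$, and let $P=N_S$. Then
$q(x)=p(x)=g(\eta x)-g((1-\eta)x)$ \cite{WHG12,WQ18} and $c(y)=g(\eta y)$ \cite{GGLMSY04}.
Theorem~\ref{thm:fixed} gives
\begin{equation}
Q_\eps=g\!\left(\frac{\eta N_S}{1-\eps}\right)-g\!\left(\frac{(1-\eta)N_S}{1-\eps}\right).
\end{equation}
For $\eps+\delta<1$, it gives $P_{\eps,\delta}=g(\eta y)$, where $(x,y)$ is the unique positive
solution of
\begin{equation}
g(\eta y)=g(\eta x)-g((1-\eta)x),\qquad(1-\eps-\delta)x+\delta y=N_S.
\end{equation}
Both $q$ and $c$ are strictly increasing, and $c>q$. Hence $y<N_S/(1-\eps)<x$ and
$P_{\eps,\delta}>Q_\eps$. The private and quantum capacities of this degradable channel therefore
differ at all positive $\eps$ and $\delta$ with $\eps+\delta<1$.

\section{Conclusion}

We have shown that the regularized coherent and private informations are the energy-constrained
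quantum and private capacities for every channel and every energy observable, and that they reduce
to one single-letter formula for degradable channels. Under Condition~\ref{cond}, the same
functions, together with the classical capacity, determine the optimal rates at fixed error and
leakage. This condition holds in every case covered by \eqref{eq:WQ}, and in many cases where both
parts of \eqref{eq:WQ} fail.

Three questions remain open. We have not determined the private rate on the line $\eps+\delta=1$.
Theorem~\ref{thm:gibbs} characterizes observables, and we do not characterize the individual
channels for which Theorem~\ref{thm:fixed} holds. Finally, we have not identified the second-order
corrections to \eqref{eq:Qeps} and \eqref{eq:Peps}.

\appendix
\section{A positive filter for the environment}

The operator below is Sakai's Radon--Nikodym derivative \cite{Sa65}. In finite dimensions it is a
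geometric mean, which Regula, Lami, and Datta used to smooth the max-relative entropy \cite{RLD25}.

\begin{lemma}\label{lem:filter}
Let $\rho$ and $\omega$ be states with $\frac12\Vert\rho-\omega\Vert_1=\delta$, and let
$\lambda\ge1$. There is an operator $0\le Z\le I$ with $Z\rho Z\le\lambda\omega$ and
$\Tr\{Z\rho\}\ge1-\delta-\delta/\lambda$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the positive part of $\rho-\omega$, and set $\sigma\equiv\lambda\omega+\Delta$. Then
$\Tr\Delta=\delta$ and $\rho\le\omega+\Delta\le\sigma$. Operator monotonicity of the square root gives
$(\sigma^{1/2}\lambda\omega\sigma^{1/2})^{1/2}\le\sigma$. So the left-hand side equals
$\sigma^{1/2}Z\sigma^{1/2}$ for some $0\le Z\le I$ that vanishes on $\ker\sigma$. Square this identity
and cancel the outer factors $\sigma^{1/2}$, which are injective with dense range on the support of
$\sigma$. This gives $Z\sigma Z=\lambda\omega$, and hence $Z\rho Z\le\lambda\omega$. Moreover,
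\begin{equation}
\lambda\Tr\{(I-Z)\omega\}\le\Tr\{(I-Z)\sigma\}\le\Tr\{(I-Z^2)\sigma\}=\delta.
\end{equation}
Therefore $\Tr\{(I-Z)\rho\}\le\Tr\{(I-Z)\omega\}+\Tr\Delta\le\delta/\lambda+\delta$.
\end{proof}

\end{document}
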